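# Identifying Mixtures of Plackett-Luce Models with Bilinear Features from Top-$l$ Orders: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Plackett-Luce model (PL) with bilinear features over $m$ alternatives can have $K=m-1$ alternative features and still be identifiable from top choices. We determine how far this result extends to mixtures. Fix $l$, let $m$ be large, and let the features be generic. We prove that, given enough agents, mixtures of any number of components are identifiable from top-$l$ orders if and only if
$$K\le \frac{l+1}{l+2}\,(m-1).$$
Above the threshold, we construct two mixtures of $2^l$ components that no collection of agents can distinguish. The construction works for every random utility model with i.i.d. noise. For PL, the number $2^l$ is optimal whenever $K\le m-1-m^{2/3}$. The positive results hold for all parameters, with no separation or boundedness assumption. They rest on a lemma about common factors of sparse polynomials.

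## 1 Introduction

Preference data often come with features of the agents, such as income, and features of the alternatives, such as price. In PL with bilinear features, agent $j$ gives alternative $a_i$ the utility $\vec z_i^{\top}B\vec y_j$, and the matrix $B$ is to be learned. Mixtures of these models describe populations with several types of taste. Their fitted components can be interpreted only if the mixture is identifiable.

Zhao, Liu and Xia [2022] settled the case of one component. It is identifiable exactly when the agent feature matrix and the normalized alternative feature matrix have full row rank. Thus $m-1$ alternative features are allowed, however short the reported orders are. Their theorem on mixtures requires linear orders to occur with positive probability, and it assumes that the mixture without features is identifiable. It does not cover bilinear mixtures learned from short orders, which they fit in their experiments. This leaves the following question. **How many alternative features can a bilinear mixture have if agents report only their top $l$ alternatives?**

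**Our Contributions.** We give the exact answer for generic features, for every fixed $l$ and all large $m$.

**Non-identifiability.** If $K>\frac{l+1}{l+2}(m-1)$, then mixtures of $2^l$ components are not identifiable, whatever the agents' features are (Theorem 1). For choice data ($l=1$), two components already fail once $K>\frac23(m-1)$.

**Identifiability.** If $K\le\frac{l+1}{l+2}(m-1)$, then mixtures of $k$ components are identifiable for every $k$, using a number of agents linear in $k$ (Theorem 2). Together, the two theorems give the exact length of the orders that agents must report (Corollary 1). Theorem 3 gives a sufficient condition that holds for all $m\ge4$.

| | features | orders | components | result |
|---|---|---|---|---|
| **This work** | bilinear | top-$l$ | all $k$ | identifiable iff $K\le\frac{l+1}{l+2}(m-1)$, for large $m$ |
| [Zhao et al., 2022, Coro. 1] | bilinear | top-$l$ | $k=1$ | identifiable iff full row rank |
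| [Zhao and Xia, 2019] | none | top-$l$ | $k\ge(l+2)/2$ | not identifiable |
| [Bing et al., 2024] | alternatives | top-$1$ | fixed $k$ | identifiable for large $m$ |

*Table 1: The closest previous results.*

**Related Work and Discussions.** Mixtures without features were studied by Zhao et al. [2016], Zhao and Xia [2019] and Zhang et al. [2022]. There the length of the orders must grow linearly with $k$. Below our threshold, it need not grow at all.

Hennig [2000] and Grün and Leisch [2008] observed that full rank does not suffice for regression mixtures, because labels can switch between design points. The latter give sufficient conditions for logit mixtures that involve repeated observations. Our obstruction persists even if every possible agent is observed. Bing et al. [2024] treat a fixed number of bounded components with many random alternatives. For two alternatives, see Sussmann [1992] and Li et al. [2026]. We are not aware of an earlier exact threshold on the number of features for these mixtures.

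We use several known ideas.

- Separating logistic terms by their poles is standard in the uniqueness theory of neural networks [Albertini et al., 1993].
- Alternating sums over disjoint swaps, and their minimum size, come from the theory of null designs [Graver and Jurkat, 1973; Frankl and Pach, 1983].
- The reduction to finitely many agents follows Sontag [2002]; see also Amir et al. [2023].
- Lemma 4 combines valuations in the style of Bieri and Groves [1984] with the entropy inequality of Han [1978].

Schinzel [1973] studied irreducibility when the exponents of a polynomial span a space of dimension more than about half the number of terms. We need much smaller dimensions, and we prove what we need directly.

## 2 Preliminaries

There are $m$ alternatives $a_1,\dots,a_m$ and $n$ agents, and $[m]=\{1,\dots,m\}$. Under PL with utility vector $\theta\in\mathbb R^m$, the top-$l$ order $O=a_{i_1}\succ\dots\succ a_{i_l}\succ\text{others}$ has probability
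$$\Pr(O\mid\theta)=\prod_{p=1}^{l}\frac{e^{\theta_{i_p}}}{\sum_{i\notin\{i_1,\dots,i_{p-1}\}}e^{\theta_i}}.$$
Let $Y=[\vec y_1,\dots,\vec y_n]\in\mathbb R^{L\times n}$ and $Z=[\vec z_1,\dots,\vec z_m]\in\mathbb R^{K\times m}$ be the given feature matrices. We assume $1\le K\le m-1$, since for larger $K$ even one component is not identifiable.

**Definition 1 ($k$-$\mathrm{PL}_{Y,Z}$-TO).** A parameter consists of a probability measure $\mu$ on $\mathbb R^{K\times L}$ with at most $k$ atoms, and a distribution $\vec\phi$ on $\{1,\dots,m-1\}$. Agents respond independently. Agent $j$ reports the top-$l$ order $O$ with probability $\phi_l\int\Pr(O\mid Z^\top B\vec y_j)\,d\mu(B)$.

Using the measure $\mu$ as the parameter removes label switching.

**Definition 2 (Identifiability at depth $l$).** The depth of a parameter is the largest $l$ with $\phi_l>0$. The model is *identifiable at depth $l$* if no parameter of depth $l$ induces the same distribution as another parameter.

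The lengths of the orders determine $\vec\phi$, and shorter orders are marginals of longer ones. So identifiability at depth $l$ means that the agents' top-$l$ distributions determine $\mu$.

We call $Z$ *generic* if its entries are algebraically independent over $\mathbb Q$. This holds with probability one when $Z$ is drawn from a density.

**Example 1.** Let $m=4$, $K=3$, $L=1$, and let $Z$ be generic. For any $\theta\in\mathbb R^4$, some $B$ gives the agent with feature $y$ the utilities $y\theta$, up to a shift. Consider the uniform mixtures on
$$\{(1,2,3,4),\ (2,1,4,3)\}\qquad\text{and}\qquad\{(2,1,3,4),\ (1,2,4,3)\}.$$
All four components have the same denominator $W=e^y+e^{2y}+e^{3y}+e^{4y}$. Under both mixtures, each of $a_1,a_2$ is chosen with probability $(e^y+e^{2y})/(2W)$, and each of $a_3,a_4$ with probability $(e^{3y}+e^{4y})/(2W)$. No set of agents separates the two mixtures at depth 1. In particular, Corollary 2 of Zhao et al. [2022], on two components and $m\ge4$, cannot hold for all $\vec\phi$. $\square$

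## 3 Non-identifiability for Top-$l$ Orders

Example 1 uses the fact that every utility vector is available when $K=m-1$. For smaller $K$, the utility vectors lie in a generic subspace, and rearranging a vector usually takes it out of that subspace. Our first theorem shows that a linear number of dimensions can be removed before the obstruction disappears.

**Theorem 1.** *Let $l\ge1$ and $m\ge(l+2)^3$. Let $Z$ be generic with $K>\frac{l+1}{l+2}(m-1)$. For every $k\ge2^l$ and every $Y$, the model $k$-$\mathrm{PL}_{Y,Z}$-TO is not identifiable at depth $l$. The same holds for every random utility model whose utilities are $\vec z_i^\top B\vec y_j$ plus i.i.d. continuous noise.*

We split the alternatives into $l+1$ blocks and find a utility vector that remains available when any set of blocks is rotated by one step. A top-$l$ order misses some block, so it cannot detect the parity of the number of rotated blocks. The full proof is in Appendix A.2.

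## 4 Identifiability for Top-$l$ Orders

The next theorem shows that the construction is optimal.

**Theorem 2.** *For every $l\ge1$ there is $m_0(l)$ with the following property. Let $m\ge m_0(l)$, let $Z$ be generic, and suppose that*

*(a) $K\le\frac{l+1}{l+2}(m-1)$, or*

*(b) $k<2^l$ and $K\le m-1-m^{2/3}$.*

*Then for every $L\ge1$, every $n>2k(KL+1)$ and almost every $Y\in\mathbb R^{L\times n}$, the model $k$-$\mathrm{PL}_{Y,Z}$-TO is identifiable at depth $l$.*

The constant $m_0(l)$ does not depend on $k$. So in (a), the number of components may be far larger than the number of possible orders.

The proof treats choice probabilities as rational functions. Two components can cancel each other's poles only if their denominators share a factor. We show that denominators sharing a factor of large dimension are nearly proportional (Lemma 5). Only boundedly many components can be related to a given one in this way (Lemma 6). From these components we extract $l+2$ affinely independent rearrangements of one utility vector, which cannot exist below the threshold (Lemma 7). The full proof is in Appendix A.3.

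**Corollary 1.** *Fix $\varepsilon>0$. Let $m$ be sufficiently large, and let $Z$ be generic with $K\le(1-\varepsilon)m$. For all $k,L\ge1$, all $n>2k(KL+1)$ and almost every $Y$, the least depth at which $k$-$\mathrm{PL}_{Y,Z}$-TO is identifiable equals*
$$\min\left\{\lfloor\log_2k\rfloor+1,\ \ \max\left\{1,\left\lceil\frac{m-1}{m-1-K}\right\rceil-2\right\}\right\}.$$

*Proof.* The second term is the least $l\ge1$ satisfying (a), and it is bounded in terms of $\varepsilon$. The first term is the least $l$ with $k<2^l$. Apply Theorems 1 and 2 to each of the boundedly many depths up to the second term. $\square$

The value of $m_0(l)$ given by our proof is very large. The following weaker condition needs no such assumption.

**Theorem 3.** *Let $m\ge4$, and let $Z$ be generic with $K\le(m-1)/2$. For all $k,L\ge1$, all $n>2k(KL+1)$ and almost every $Y$, the model $k$-$\mathrm{PL}_{Y,Z}$-TO is identifiable at every depth.*

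The proof is in Appendix A.4.

## 5 Summary and Future Work

For generic features and large $m$, passing from one bilinear PL to arbitrary finite mixtures lowers the admissible number of alternative features from $m-1$ to exactly $\lfloor\frac{l+1}{l+2}(m-1)\rfloor$.

The positive results concern generic $Y$, and they do not extend to a $Y$ with a constant row. Components that use only that row treat all agents alike, so sufficiently many of them are linearly dependent.

We leave open the exact threshold for small $m$, and the case $2\le k<2^l$ with $K>m-1-m^{2/3}$. Sample complexity below the threshold is also open.

## A Proofs

Throughout, $Z$ is generic. Let $V$ be the space of the vectors $Z^\top\vec b$, for $\vec b\in\mathbb R^K$, each shifted to have sum zero. It has dimension $K$. Its codimension in the sum-zero hyperplane is
$$c=m-1-K.$$
The condition $K\le\frac{l+1}{l+2}(m-1)$ is equivalent to $(l+2)c\ge m-1$. Asymptotic notation refers to $m\to\infty$ with $l$ fixed.

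### A.1 Useful Lemmas

The first lemma expresses the genericity of $Z$ in the form we use.

**Lemma 1.** *Let $\mathbb F\subset\mathbb R$ be a field of transcendence degree $t$ over $\mathbb Q$. Suppose that $h\ge1$ linearly independent vectors of $V$ have all their entries in an $\mathbb F$-subspace of $\mathbb R$ of dimension $s$. Then $hc\le s+t-1$.*

*Proof.* Divide the vectors by one element of a basis of that subspace. Their entries then lie in a field $\mathbb E$ of transcendence degree at most $s+t-1$.

Drop the last coordinate. Then $V$ is the row space of a $K\times(m-1)$ matrix $[Z_1\mid Z_2]$ with algebraically independent entries, where $Z_1$ is square. It is also the row space of $[I\mid C]$, where $C=Z_1^{-1}Z_2$. The $Kc$ entries of $C$ are algebraically independent, since $\mathbb Q(Z_1,C)=\mathbb Q(Z_1,Z_2)$.

Our vectors form a matrix $[P\mid PC]$ over $\mathbb E$, where $P$ has rank $h$. Hence $h$ rows of $C$ can be solved for, over $\mathbb E$, in terms of the other $K-h$ rows. This gives $Kc\le(s+t-1)+(K-h)c$. $\square$

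In particular, the entries of a nonzero vector of $V$ span a $\mathbb Q$-space of dimension at least $c+1$. Because the entries sum to zero, their differences span the same space, and its dimension is less than the number of distinct entries.

An *$l$-relation* is a nonempty finite family of distinct vectors $\theta^r\in V$ with nonzero real weights $\gamma_r$, such that
$$\sum_r\gamma_r\Pr(O\mid t\theta^r)=0\qquad\text{for all top-}l\text{ orders }O\text{ and all }t\in\mathbb R.$$
Its *size* is the larger of the number of positive weights and the number of negative weights. Summing over $O$ gives $\sum_r\gamma_r=0$, so every relation contains a nonzero vector.

**Lemma 2.** *Suppose there is no $l$-relation of size at most $k$. Then $k$-$\mathrm{PL}_{Y,Z}$-TO is identifiable at depth $l$ for $n>2k(KL+1)$ and almost every $Y$.*

*Proof.* Let $\omega=(\gamma_r,B_r)_{r\le2k}\in\mathbb R^{2k(KL+1)}$. Define the real analytic function
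$$f(\omega,\vec y)=\sum_O\Big(\sum_r\gamma_r\Pr(O\mid Z^\top B_r\vec y)\Big)^2.$$
Suppose $\omega$ represents a nonzero difference $\mu-\mu'$ of mixing measures. Choose $\vec y_0$ such that $B\mapsto B\vec y_0$ is injective on its support. If $f(\omega,\cdot)$ vanished on the line $\mathbb R\vec y_0$, we would have an $l$-relation of size at most $k$. So $f(\omega,\cdot)\not\equiv0$.

If $\mu$ and $\mu'$ agree on all agents, then $f(\omega,\vec y_j)=0$ for every $j$. By analyticity, for each $j$ some partial derivative of $f$ in $\vec y$, possibly $f$ itself, vanishes at $(\omega,\vec y_j)$ and has nonzero $\vec y$-gradient there.

For each of the countably many choices of these derivatives, the pairs $(\omega,Y)$ with this property form a manifold of codimension $n$. Its dimension is less than $nL$, so its projection to the $Y$-coordinates has measure zero. $\square$

**Laurent polynomials.** Let $G$ be a finitely generated subgroup of $\mathbb R$, and write $x^g$ for the function $t\mapsto e^{gt}$. These functions are linearly independent. Their span $\mathbb R[G]$ is therefore a Laurent polynomial ring in $\operatorname{rank}G$ variables, and it has unique factorization. For a subgroup $\Gamma\subset G$, let $\mathbb R(\Gamma)$ be the fraction field of $\mathbb R[\Gamma]$.

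The *direction space* of a nonzero $P\in\mathbb R[G]$ is the $\mathbb Q$-span of the differences of its exponents. We write $\dim P$ for its dimension. For $f\in\mathbb R(G)$, let $\operatorname{rank}f$ be the least rank of a subgroup $\Gamma$ with $f\in\mathbb R(\Gamma)$. We use two standard facts.

- **(F1)** The direction space of a product is the sum of the direction spaces of its factors, because Newton polytopes add. Hence $\dim P\le\operatorname{rank}P$. Also, $\dim F\le\operatorname{rank}f$ for every irreducible $F$ in the reduced numerator or denominator of $f\ne0$.
- **(F2)** Monomials from distinct cosets of $\Gamma$ are linearly independent over $\mathbb R(\Gamma)$. In particular, an identity $W'=\psi W$ with $0\ne\psi\in\mathbb R(\Gamma)$ holds separately in each coset, so the exponents of $W$ and $W'$ meet the same cosets.

Given an $l$-relation, let $G$ be generated by all its entries, and put $W^r_S=\sum_{i\notin S}x^{\theta^r_i}$ for $S\subset[m]$. If $|S|\le l-1$, a top-$l$ order determines the best alternative outside $S$. Under PL with utilities $t\theta^r$, this alternative is $a_i$ with probability $x^{\theta^r_i}/W^r_S$. Therefore
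$$\sum_r\gamma_r\frac{x^{\theta^r_i}}{W^r_S}=0\qquad(|S|\le l-1,\ i\notin S).\tag{1}$$

**Lemma 3.** *Let $W\ne0$ have at most $m$ terms.*

*(i) If $P$ divides $W$, then $(\dim P+1)(\dim W-\dim P+1)\le m$.*

*(ii) If $\sigma\ge\sqrt m$ is an integer and $\dim W\ge3\sigma$, then $W$ has an irreducible factor of dimension greater than $\sigma$.*

*Proof.* (i) Let $\Gamma$ be the intersection of $G$ with the direction space of $P$. The exponents of $W$ meet at least $\dim W-\dim P+1$ cosets of $\Gamma$. The part of $W$ in each such coset is a nonzero multiple of $P$, so it has at least $\dim P+1$ terms.

(ii) Suppose not. Multiply irreducible factors together until the dimension first exceeds $\sigma$. This gives a divisor $P$ with $\sigma<\dim P\le2\sigma$. Then (i) gives $(\sigma+2)(\sigma+1)\le m$, a contradiction. $\square$

Let $\mathbb F\subset\mathbb E$ be fields, and let $g\mapsto\bar x^g$ be a homomorphism $G\to\mathbb E^\times$. Define the *defect* of a subgroup $\Gamma$ by
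$$\operatorname{def}_{\mathbb F}(\Gamma)=\operatorname{rank}\Gamma-\operatorname{trdeg}_{\mathbb F}\mathbb F(\bar x^\Gamma).$$
It is nonnegative and monotone in $\Gamma$.

**Lemma 4.** *Let $u\ge1$ be an integer. Suppose that $\operatorname{def}_{\mathbb F}(G)\le2$, and that all subgroups of rank at most $2u$ have defect zero. For every finite nonempty $A\subset G$, the space of $\mathbb F$-linear relations among $(\bar x^g)_{g\in A}$ has dimension at most $|A|\log_2|A|/u$.*

*Proof.* We construct subgroups $\Gamma_1,\dots,\Gamma_u$, each of rank at most 2, whose sum is direct.

Suppose $\Gamma_1,\dots,\Gamma_{p-1}$ are given. Their sum has defect zero. Extend a basis of this sum to elements $g_1,\dots,g_q\in G$ whose images form a transcendence basis of $\mathbb F(\bar x^G)$ over $\mathbb F$. Here $q\ge\operatorname{rank}G-2$.

Take a valuation $v$ on $\mathbb F(\bar x^{g_1},\dots,\bar x^{g_q})$ that is trivial on $\mathbb F$ and has rationally independent values on these generators. Extend it to the algebraic extension $\mathbb F(\bar x^G)$, and set $\Gamma_p=\{g:v(\bar x^g)=0\}$. This subgroup meets $\langle g_1,\dots,g_q\rangle$ trivially. So it has rank at most 2, and the sum remains direct.

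Let $e$ be the dimension of the space of relations, and let $n_p$ be the number of cosets of $\Gamma_p$ that meet $A$. Elements with distinct valuations are linearly independent over $\mathbb F$. Hence $e\le|A|-n_p$.

Let $X$ be uniform on $A$. Write $X=(X_0,X_1,\dots,X_u)$ according to a decomposition of $G\otimes\mathbb Q$ into a complement and the spaces $\Gamma_p\otimes\mathbb Q$. Let $X_{-p}$ denote all coordinates except $X_p$, and let $H$ denote entropy in bits. A coset of $\Gamma_p$ containing $b\ge1$ points of $A$ contributes $b\log_2b/|A|\ge(b-1)/|A|$ to $H(X_p\mid X_{-p})$. By the chain rule,
$$\frac{ue}{|A|}\le\sum_{p=1}^uH(X_p\mid X_{-p})\le H(X)=\log_2|A|.\qquad\square$$

From now on, let $u=\lceil\sqrt{m\log_2(2m)}\,\rceil$ and $\tau=4u$.

**Lemma 5.** *Let $W,W'\in\mathbb R[G]$ be nonzero, with at most $m$ terms each. If they have a common irreducible factor $F$ with $\dim F>\tau$, then $\operatorname{rank}(W'/W)\le\tau$.*

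*Proof.* Let $\mathbb E$ be the fraction field of $\mathbb R[G]/(F)$, and use bars for images in $\mathbb E$. Write $W=FU$ and $W'=FU'$. Choose $\alpha,\alpha'\in\mathbb E$, one of them equal to 1, with $\alpha\bar U+\alpha'\bar U'=0$. Put $\mathbb F_0=\mathbb R(\alpha,\alpha')$. Over $\mathbb R$, the field $\mathbb E$ has transcendence degree $\operatorname{rank}G-1$, and $\mathbb F_0$ has transcendence degree at most 1. So $\operatorname{def}_{\mathbb F_0}(G)\le2$.

Start with $\Gamma=0$. Whenever possible, enlarge $\Gamma$ so that its rank grows by at most $2u$ and its defect over $\mathbb F_0$ increases. This can happen at most twice, so at the end $\operatorname{rank}\Gamma\le\tau$. Replace $\Gamma$ by $G\cap\mathbb Q\Gamma$, which changes neither its rank nor its defect. We can then write $G=\Gamma\oplus G'$.

Put $\mathbb F=\mathbb F_0(\bar x^\Gamma)$. For every subgroup $\Delta\subset G'$,
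$$\operatorname{def}_{\mathbb F}(\Delta)=\operatorname{def}_{\mathbb F_0}(\Gamma\oplus\Delta)-\operatorname{def}_{\mathbb F_0}(\Gamma).$$
Thus Lemma 4 applies to $G'$ over $\mathbb F$.

Write $W=\sum_{g\in G'}W_gx^g$ and $W'=\sum_{g\in G'}W'_gx^g$, with $W_g,W'_g\in\mathbb R[\Gamma]$. Let
$$\beta_g=\alpha\bar W_g+\alpha'\bar W'_g\in\mathbb F,\qquad A=\{g\in G':\beta_g\ne0\}.$$
Then $|A|\le2m$. We claim that $A$ is empty.

Let $\eta:G\to\mathbb Z$ be a homomorphism that vanishes on $\Gamma$, and let $\partial$ be the derivation with $\partial x^g=\eta(g)x^g$. Modulo $F$, we have $\partial W\equiv U\partial F$ and $\partial W'\equiv U'\partial F$. The choice of $\alpha,\alpha'$ gives
$$\sum_{g\in A}\eta(g)\beta_g\bar x^g=0.$$
The same equation holds with $\eta$ replaced by the constant 1, because $\bar W=\bar W'=0$.

Suppose $A$ is nonempty, with affine dimension $\delta$ over $\mathbb Q$. We have just found $\delta+1$ independent relations among $(\bar x^g)_{g\in A}$. Lemma 4 gives
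$$\delta+1\le\frac{2m\log_2(2m)}{u}\le2u.$$
So the group generated by $A-A$ has defect zero. The elements $\bar x^g$, $g\in A$, are then linearly independent over $\mathbb F$. This contradiction proves the claim.

Since all $\beta_g$ vanish, $F$ divides $W_gW'_h-W_hW'_g$ for all $g,h\in G'$. This polynomial lies in $\mathbb R[\Gamma]$, and $\dim F>\operatorname{rank}\Gamma$, so it is zero by (F1). Choosing $g$ with $W_g\ne0$ gives $W'/W=W'_g/W_g\in\mathbb R(\Gamma)$. $\square$

Call a vector *near* a set $A\subset\mathbb R$ if all its entries lie in $A+\Gamma$, for some subgroup $\Gamma\subset\mathbb R$ of rank at most $\tau+l$. Let $N_0=(2(l+2)^2)^{l+2}$.

**Lemma 6.** *Let $(l+2)c\ge m-1$, and let $m$ be large in terms of $l$. If $|A|\le m$, then at most $N_0$ vectors of $V$ are near $A$.*

*Proof.* Suppose there are $N_0+1$ such vectors. Let $\Gamma$ be the sum of their subgroups, which has rank $o(m)$. Let $h$ be the dimension of their real span. Lemma 1 gives $hc\le m+o(m)$, so $h\le l+2$.

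Choose a basis among these vectors. Let $\mathbb F$ be the field generated by $\Gamma$ and by the coordinates of all $N_0+1$ vectors in that basis. It has transcendence degree $o(m)$. The $\mathbb F$-span $\mathcal H\subset V$ of the vectors has dimension $h$ over $\mathbb F$.

Put $b=2(l+2)^2$. We build an $\mathbb F$-subspace $U\subset\mathbb R$, starting from $U=\mathbb F$. As long as the $i$-th entries of our vectors meet more than $b$ cosets of $U$ for some $i$, we add the space $\{\theta_i:\theta\in\mathcal H\}$ to $U$.

Each of those cosets contains a point of $A$, since $\Gamma\subset U$. Hence every step brings at least $b$ new points of $A$ into $U$, and it raises $\dim U$ by at most $h$. The process ends with
$$\dim_{\mathbb F}U\le1+\frac{hm}{b}\le1+\frac{m}{2(l+2)}.$$

By Lemma 1, no nonzero vector of $V$ has all its entries in $U$. So the $\mathbb F$-linear maps $\theta\mapsto\theta_i+U$, for $i\in[m]$, have trivial common kernel on $\mathcal H$. Some $h$ of them already have trivial common kernel. Each takes at most $b$ values on our vectors. Therefore $N_0+1\le b^h\le N_0$, a contradiction. $\square$

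**Lemma 7.** *Let $(l+2)c\ge m-1$, and let $m$ be large in terms of $l$. Then $V$ does not contain $l+2$ affinely independent rearrangements of one vector.*

*Proof.* Put $q=l+2$. Suppose $P_1\theta,\dots,P_q\theta\in V$ are affinely independent, where the $P_p$ are permutation matrices. Their entries span a $\mathbb Q$-space of dimension at most $m-1$. If they were linearly independent, Lemma 1 would give $qc\le m-2$, which is false.

So they span a space of dimension $q-1$. By affine independence, their linear dependence has a nonzero coefficient sum. Thus there is a matrix $M=\sum_p\lambda_pP_p$ with $\sum_p\lambda_p=1$ and $M\theta=0$.

Let $\rho$ be the rank of $M$. Let $t\le q-1$ be the transcendence degree of $\mathbb F=\mathbb Q(\lambda_1,\dots,\lambda_q)$. The entries of $\theta$ span an $\mathbb F$-space of dimension at most $m-\rho$. Lemma 1 gives $(q-1)c\le m-\rho+t-1$, and hence
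$$\rho\le t+\frac{m-1}{q}.\tag{2}$$

Choose $\rho$ columns of $M$ that span its column space. Since $M\vec1=\vec1$, some combination of them equals $\vec1$. So every row has a nonzero entry in a chosen column. Each column has at most $q$ nonzero entries, which gives $\rho\ge m/q$. By (2), $t\ge1$, so the $\lambda_p$ are not all equal.

Call a row *private* if exactly one chosen column is nonzero in it. The entries of a chosen column in its private rows are all equal, because the chosen columns combine to $\vec1$. If a column had $q$ private rows, these entries would be $\lambda_1,\dots,\lambda_q$. So each chosen column has at most $q-1$ private rows.

Give each nonzero entry of a chosen column weight 1 if its row is private, and weight $1/2$ otherwise. Every row has total weight at least 1, and every chosen column has total weight at most $q-\frac12$. Thus $\rho\ge m/(q-\frac12)$, which contradicts (2) for large $m$. $\square$

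### A.2 Proof of Theorem 1

The hypothesis says that $(l+2)c\le m-2$. Deleting rows of $Z$ gives a submodel, so we may assume $c=\lfloor(m-2)/(l+2)\rfloor$.

Partition $[m]$ into blocks $I_1,\dots,I_{l+1}$, each of size at least $b=\lfloor m/(l+1)\rfloor$. From $m\ge(l+2)^3$ we get
$$c\ge l+1,\qquad b-c\ge\frac{m-l^2+2}{(l+1)(l+2)}>l+2.$$
Let $\pi_p$ permute the coordinates in $I_p$ cyclically and fix the others. For $\theta\in V$, the requirement $\pi_p\theta\in V$ imposes at most $c$ linear conditions. Since
$$K-(l+1)c=m-1-(l+2)c\ge1,$$
some nonzero $\theta\in V$ satisfies it for all $p$. The vectors $d_p=\pi_p\theta-\theta$ lie in $V$ and have disjoint supports.

**No $d_p$ vanishes.** First, $\theta$ is not in the span of the $d_p$. Otherwise its restriction to each block would be zero or a real eigenvector of the cycle, so its entries on that block would agree up to sign. The entries of $\theta$ would then span a $\mathbb Q$-space of dimension at most $l+1\le c$, contrary to Lemma 1.

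Now suppose exactly $e$ of the $d_p$ vanish, so that $\theta$ is constant on $e$ blocks. Then $\theta$ and the nonzero $d_p$ are $l+2-e$ independent vectors of $V$. Their entries lie in a $\mathbb Q$-space of dimension at most $m-1-e(b-1)$. Lemma 1 gives
$$e(b-1-c)\le m-2-(l+2)c\le l+1.$$
Since $b-1-c\ge l+2$, we conclude that $e=0$.

**The two mixtures.** For $T\subset[l+1]$, let
$$\theta^T=\Big(\prod_{p\in T}\pi_p\Big)\theta=\theta+\sum_{p\in T}d_p.$$
These are $2^{l+1}$ distinct vectors of $V$. Choose $B_T$, zero outside its first column, such that $Z^\top B_T\vec y$ equals $\theta^T$ times the first coordinate of $\vec y$, up to a shift. Let $\mu$ be uniform on the $B_T$ with $|T|$ even, and let $\mu'$ be uniform on those with $|T|$ odd. Each has $2^l$ atoms, and their supports are disjoint.

A top-$l$ order $O$ lists no alternative from some block $I_p$. Under any i.i.d. continuous noise, permuting the mean utilities of unlisted alternatives does not change the probability of $O$. So for every agent, $B_T$ and $B_{T\triangle\{p\}}$ give $O$ the same probability. This pairs the atoms of $\mu$ with those of $\mu'$. Hence the two mixtures have the same top-$l$ distribution for every agent. $\square$

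### A.3 Proof of Theorem 2

By Lemma 2, it suffices to exclude all $l$-relations in case (a), and $l$-relations of size less than $2^l$ in case (b). There is no relation of size 1, because choice probabilities determine a sum-zero utility vector. So in case (b) we may assume $l\ge2$. In both cases $c\ge m^{2/3}$ for large $m$, and hence $\tau=o(c)$.

Suppose such a relation exists. Fix a nonzero vector in it, and let $A$ be its set of entries. Let $\mathcal N$ index the vectors of the relation that are near $A$. Let $\mathcal P\subset\mathcal N$ index those that are rearrangements of the fixed vector.

We have $|\mathcal N|\le N_0$. In case (a) this is Lemma 6, and in case (b) it holds because $2^{l+1}\le N_0$. All $r\in\mathcal P$ have the same polynomial $W=W^r_\emptyset$, and $\dim W\ge c+1$.

**Step 1: reducing to boundedly many terms.** For $r\in\mathcal P$ and $|S|\le l-1$, let
$$\mathcal N(r,S)=\{r':\operatorname{rank}(W^{r'}_S/W^r_S)\le\tau\},$$
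where $r'$ ranges over the whole relation. For $r'\in\mathcal N(r,S)$, fact (F2) puts the entries of $\theta^{r'}$ outside $S$ in $A+\Gamma$, for some $\Gamma$ of rank at most $\tau$. At most $l-1$ more generators cover the entries in $S$. Thus $\mathcal N(r,S)\subset\mathcal N$.

We claim that
$$\sum_{r'\in\mathcal N(r,S)}\gamma_{r'}\,x^{\theta^{r'}_i}\,\frac{W^r_S}{W^{r'}_S}=0\qquad(i\notin S).\tag{3}$$
Removing one exponent lowers the dimension by at most one, so $\dim W^r_S\ge c+2-l$. For large $m$, Lemma 3(ii) gives an irreducible factor $F$ of $W^r_S$ with $\dim F>N_0(\tau+1)$. By Lemma 5, $F$ divides no $W^{r'}_S$ with $r'\notin\mathcal N(r,S)$.

Multiply (1) by $W^r_S$. It follows that the left side of (3) is either zero or has $F$ in its reduced numerator. Its rank is at most $N_0(\tau+1)$, so (F1) shows that it is zero.

**Step 2: the ratios do not depend on $r$ or $S$.** Let $r'\in\mathcal N(r,S)$, and put $\psi=W^{r'}_S/W^r_S$. Then
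$$W^{r'}_\emptyset=\psi W+D,\qquad D=\sum_{i\in S}\big(x^{\theta^{r'}_i}-\psi x^{\theta^r_i}\big).\tag{4}$$
Here $\psi$ and $D$ lie in a common field $\mathbb R(\Gamma)$ with $\operatorname{rank}\Gamma\le\tau+2l$.

Two such representations of $W^{r'}_\emptyset$ with different $\psi$ could be solved for $W$. This would give $\operatorname{rank}W\le2\tau+4l<\dim W$, contrary to (F1). So $\psi=\psi_{r'}$ and $D=D_{r'}$ depend only on $r'$. Choose $\Gamma_0\subset G$ of rank at most $N_0(\tau+2l)$ such that all $\psi_{r'}$ and $D_{r'}$ lie in $\mathbb R(\Gamma_0)$.

**Step 3: choosing tests.** Number the ordered pairs $(r,r')\in\mathcal P^2$, including those with $r=r'$, as $p=1,\dots,|\mathcal P|^2$. For the $p$-th pair $(r,r')$, choose a position $i_p$ such that
$$g_p:=\theta^r_{i_p}\notin\Gamma_{p-1},\qquad\text{and}\qquad\theta^{r'}_{i_p}\ne g_p\ \text{ if }r'\ne r.$$
Then let $\Gamma_p$ be generated by $\Gamma_{p-1}$ and the $i_p$-th entries of all vectors indexed by $\mathcal N$.

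To see that the choice is possible, note that $\operatorname{rank}\Gamma_{p-1}\le\operatorname{rank}\Gamma_0+N_0^3<c$. If $r=r'$, apply Lemma 1 to $\theta^r$. If $r\ne r'$, the two vectors have the same multiset of entries on the set of positions where they differ. The group generated by these entries contains every entry of $\theta^r-\theta^{r'}\in V\setminus\{0\}$. So it has rank at least $c+1$.

The positions $i_p$ are distinct by construction. Say that $r\in\mathcal P$ *passes test $p$* if $\theta^r_{i_p}=g_p$. For a set $T$ of tests, let $\mathcal P_T$ be the set of $r\in\mathcal P$ that pass all of them, and let $S_T=\{i_p:p\in T\}$.

**Step 4: only rearrangements remain.** We claim that
$$\mathcal N(r,S_T)=\mathcal P_T\qquad\text{for every }r\in\mathcal P_T,\tag{5}$$
provided that $1\le|T|\le l-1$, or that $l=1$ and $T=\emptyset$. The inclusion $\supset$ is clear, since the ratio of the denominators is 1 on $\mathcal P_T$.

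*Case 1: $T\ne\emptyset$.* Let $r'\in\mathcal N(r,S_T)$. By (4),
$$D_{r'}=\sum_{p\in T}\big(x^{\theta^{r'}_{i_p}}-\psi_{r'}x^{g_p}\big).$$
Take the largest $p\in T$. The earlier summands, $D_{r'}$ and $\psi_{r'}$ all lie in $\mathbb R(\Gamma_{p-1})$, while $g_p\notin\Gamma_{p-1}$. By (F2), the $p$-th summand is zero. Repeating this in decreasing order of $p$ shows that all summands are zero.

Hence $D_{r'}=0$ and $\psi_{r'}=x^g$ for some $g$. So $W^{r'}_\emptyset=x^gW$. Both utility vectors have sum zero, which forces $g=0$. Thus $r'\in\mathcal P_T$.

*Case 2: $l=1$ and $T=\emptyset$.* Here we are in case (a), so $3c\ge m-1$. Suppose $r'\in\mathcal N(r,\emptyset)\setminus\mathcal P$.

The ratio $\psi_{r'}=W^{r'}_\emptyset/W$ is not a unit of $\mathbb R[G]$. Indeed, if it were $\alpha x^g$, then evaluation at $t=0$ would give $\alpha=1$, and the sum-zero condition would give $g=0$. This would put $r'$ in $\mathcal P$.

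Split $W^{r'}_\emptyset=\psi_{r'}W$ along the cosets of $\Gamma_0$. If some part of $W$ is a single term, then $\psi_{r'}\in\mathbb R[G]$. If some part of $W^{r'}_\emptyset$ is a single term, then $1/\psi_{r'}\in\mathbb R[G]$. These cannot both happen. So one of the two polynomials has at least two terms in every coset it meets, and $A$ meets at most $m/2$ cosets.

All vectors indexed by $\mathcal N(r,\emptyset)$ have their entries in $A+\Gamma_0$. This set spans a $\mathbb Q$-space of dimension at most $m/2+o(m)\le2c$. By Lemma 1, each of these vectors has the form $\theta^{r''}=\lambda_{r''}\theta^r$, with $\lambda_{r''}\ne1$ for $r''\ne r$.

By (3) and (F2), for each $i$ there is $r''\in\mathcal N(r,\emptyset)\setminus\{r\}$ with $(\lambda_{r''}-1)\theta^r_i\in\Gamma_0$. The entries of $\theta^r$ therefore span a $\mathbb Q$-space of dimension at most $N_0\operatorname{rank}\Gamma_0=o(c)$. This contradicts Lemma 1, and (5) is proved.

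We now deduce that
$$\sum_{r\in\mathcal P_T}\gamma_r=0\qquad(1\le|T|\le l).\tag{6}$$
We may assume $\mathcal P_T\ne\emptyset$, and we pick $r\in\mathcal P_T$. If $|T|<l$, apply (3) and (5) to $S_T$ and any $i\notin S_T$, and evaluate at $t=0$. If $|T|=l$, pick $p\in T$. Apply (3) and (5) to $S_{T\setminus\{p\}}$ and $i=i_p$, and take the coefficient of $x^{g_p}$.

**Step 5: conclusion in case (a).** Fix $r_0\in\mathcal P$. Applying (6) to the test of the pair $(r_0,r_0)$ gives some $r_1\in\mathcal P\setminus\{r_0\}$.

Suppose $r_1,\dots,r_h$ have been chosen, with $h\le l$. The index $r_0$ passes the tests of the pairs $(r_0,r_1),\dots,(r_0,r_h)$. By (6), some $r_{h+1}\ne r_0$ passes them too.

For $1\le h\le l+1$, the vector $\theta^{r_h}-\theta^{r_0}$ is nonzero at the position chosen for $(r_0,r_h)$. It is zero at the positions chosen for $(r_0,r_1),\dots,(r_0,r_{h-1})$. These $l+1$ vectors are therefore linearly independent, which contradicts Lemma 7.

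**Step 6: conclusion in case (b).** Map each $r\in\mathcal P$ to the $0/1$ vector that records which tests it passes. By Step 3, this map is injective and avoids the origin. Put mass $\gamma_r$ at the image of $r$, and mass $-\sum_{r\in\mathcal P}\gamma_r$ at the origin. By (6), this nonzero signed measure on the cube annihilates every polynomial of degree at most $l$.

Any such measure has at least $2^l$ atoms of each sign. This is clear for degree 0. For the induction step, choose a coordinate that is not constant on the support. The restrictions to the two corresponding faces are nonzero, and each annihilates all polynomials of degree at most $l-1$.

Removing the origin affects only one sign. So the relation has size at least $2^l$, a contradiction. $\square$

### A.4 Proof of Theorem 3

Every $l$-relation is a 1-relation, so by Lemma 2 it suffices to exclude 1-relations. We have $2c\ge m-1$ and $c\ge2$.

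Suppose a 1-relation exists. For each nonzero $\theta^r$ in it, $s=\dim W^r_\emptyset\ge c+1>m/2$. A divisor of dimension $\delta$ with $1\le\delta<s$ would give $(\delta+1)(s-\delta+1)\ge2s>m$, contrary to Lemma 3(i). So the direction space of every irreducible factor of $W^r_\emptyset$ is the whole $\mathbb Q$-span of the entries of $\theta^r$.

If two denominators share a factor, the entries of the two vectors thus lie in one $\mathbb Q$-space of dimension at most $m-1\le2c$. By Lemma 1, the vectors are proportional.

Fix a nonzero vector $\theta$ in the relation. Take $S=\emptyset$ in (1), and let $f_i$ be the sum of the terms with $\theta^r=\lambda_r\theta$ for some $\lambda_r\ne0$. Their denominators are coprime to those of all remaining terms, so (1) gives $f_i\in\mathbb R[G]$. The function $f_i$ is bounded for $t\in\mathbb R$, and hence it is constant.

Suppose $\min\theta<\theta_i<\max\theta$. As $t\to\infty$, the $r$-th term of $f_i$ is asymptotic to a nonzero constant times
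$$e^{-\lambda_r(\max\theta-\theta_i)t}\quad\text{if }\lambda_r>0,\qquad\qquad e^{-|\lambda_r|(\theta_i-\min\theta)t}\quad\text{if }\lambda_r<0.$$
So $f_i=0$, and the slowest rate of decay must occur twice. Since the $\lambda_r$ are distinct, both signs occur. Moreover, the positive and negative multipliers $\lambda^+$ and $\lambda^-$ closest to zero satisfy
$$\lambda^+(\max\theta-\theta_i)=|\lambda^-|(\theta_i-\min\theta).$$
This equation determines $\theta_i$, so $\theta$ has at most three distinct entries. By Lemma 1 it has at least $c+2\ge4$, a contradiction. $\square$
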